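# Tight Competitive Ratios for Adaptive Task Assignment in Crowdsourced Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester who buys binary labels from a crowd must match tasks to workers who arrive one at a time, have limited capacity, and vary in skill across task types. Ho, Jabbari, and Vaughan (2013) gave an algorithm whose cost approaches that of an offline assignment program with target error $\epsilon$. We determine the best possible constant. Suppose that each of $m$ workers answers $s$ gold standard tasks per type, that the offline assignment has average quality at least $\bar q$ on each task, and that $b=\sqrt{2\ln m/(s\bar q)}<1$. For every $a\in(0,(1-b)^2)$, we achieve error at most $\epsilon^a$ on each task with competitive ratio $a/(4(1-b)^2)+o(1)$ as $\epsilon\to0$, and we prove that no algorithm has a smaller constant. The ratio thus falls from $1+o(1)$ to at most $1/4+o(1)$. Our error bound is unconditional, and no extra workers are hired. The number of gold standard tasks required falls from order $\ln m/\bar q^2$ to the sharp threshold $2\ln m/\bar q$.

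## 1. Introduction

Labels bought in a crowdsourcing market are cheap but unreliable, so requesters usually buy several for each instance. How many are needed depends on who supplies them. A worker who is excellent at identifying birds may be useless at judging translations, and a good worker has time for only so many tasks. The requester must therefore decide how to use each worker before knowing who will come next.

Ho et al. (2013) formalized this problem and compared online algorithms with an integer program that knows every worker's skills. Their main result (Theorem 5 there) gives a competitive ratio close to one and an error close to the target $\epsilon$. It does not say whether a smaller ratio is possible, or how much testing of workers is necessary. Its error bound also holds only outside a failure event whose allowed probability is far larger than $\epsilon$.

We address all three points. The offline program fixes its assignment before seeing any answers, so an algorithm that stops work on settled tasks can hope to beat it. The difficulty is to remain cheap on typical runs while remaining accurate on runs of probability as small as $\epsilon$, even when the pool has no capacity to spare. Our algorithm normally follows a linear program fitted to the workers seen so far. If it falls behind schedule, it switches to a water-filling rule, which we show loses nothing in the error exponent to the random arrival order. A matching lower bound shows that the resulting trade-off among cost, error, and testing is exact to first order.

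## 2. Related Work

The closest work is that of Ho et al. (2013), whose model and benchmark we keep. Write $L=\ln(1/\epsilon)$, and let $T$ be the number of task types. Their algorithm hires $\gamma m$ extra workers, where $\gamma\le1$, and assumes that a linear program built from them is feasible. It requires $s\ge 8\ln(4T(1+\gamma)m/\delta)/\bar q^2$. With probability $1-\delta$, its ratio and its error on task $i$ are at most
$$1+\frac{\min(m,n)}{\hat q_{\min}nC'}+\frac{35\ln(4/\delta)}{\hat q_{\min}\sqrt{\gamma C'}}\qquad\text{and}\qquad \epsilon^{(1-l_1)(1-l_2)(1-l_{3,i})}.$$
Here $l_1=\sqrt{8\ln(4T(1+\gamma)m/\delta)/s}\,/\bar q$, $C'=2(1-l_1)L$, and $l_2=6\ln(4/\delta)/\sqrt{\gamma C'}$. The term $l_{3,i}$ is a further estimation loss, and $\hat q_{\min}$ is the lowest quality used in the sampled solution. The condition $l_2<1$ forces $\delta>e^{-\sqrt{2L}/6}$. The unconditional error bound that follows therefore decays more slowly than every power of $\epsilon$.

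Online linear programming in random order has since advanced considerably (Kesselheim et al., 2014; Agrawal & Devanur, 2015; Gupta & Molinaro, 2016), as has online max-min allocation (Hajiaghayi et al., 2022). These results assume that coefficients are observed exactly. For covering constraints of size $L$, the guarantee of Gupta & Molinaro has relative loss $\eta$ and failure probability $Te^{-\Theta(\eta^2L)}$. Substituting it into the algorithm of Ho et al. would give neither a ratio bounded below one nor unconditional error $\epsilon^{1-o(1)}$.

Several of our tools come from this literature. Re-solving a scaled program at every arrival, and analyzing it backward in time, is due to Kesselheim et al. (2014). Water-filling is classical (Kalyanasundaram & Pruhs, 2000; Devanur & Jain, 2012), and Banerjee et al. (2026) study its optimality in adversarial order. Devanur et al. (2019) analyze exponential potentials under i.i.d. arrivals. To handle random order, we adapt the deletion argument used for matching by Karp et al. (1990) and Goel & Mehta (2008).

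Our stopping rule is the sequential test of Wald (1945). Its fourfold saving for weak signals is well known (Bechhofer, 1960), and Li et al. (2026) establish such a saving for a single task and reusable sources of known accuracy. In crowdsourcing, Abraham et al. (2014) study stopping rules, and Gao et al. (2016) find the error exponent of a fixed assignment. Karger et al. (2014), Khetan & Oh (2016), and Kim et al. (2021) obtain order-optimal budgets for workers drawn from a distribution. These works do not consider tasks that compete for a finite, adversarially chosen pool.

## 3. The Model

There are $n$ tasks with unknown labels $\ell_i\in\{-1,1\}$. They are divided into $T$ known types, with $n_\tau\ge1$ tasks of type $\tau$. An adversary chooses $m$ workers, who arrive in uniformly random order, and $m$ is known. Worker $j$ reveals an integer capacity $M_j$, can be given up to $M_j$ distinct tasks, and then leaves for good. Her answer $\ell_{i,j}$ on a task of type $\tau$ is correct with unknown probability $p_{\tau,j}$, independently of all other answers. Her *bias* is $\theta_{\tau,j}=2p_{\tau,j}-1$ and her *quality* is $q_{\tau,j}=\theta_{\tau,j}^2$.

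**Cost:** Each worker also answers $s$ gold standard tasks of each type, whose labels are known. As in the theorem of Ho et al., these are accounted for separately and do not use up capacity. The *cost* is the number of answers requested on the $n$ real tasks.

**Benchmark:** For $y\in[0,1]^T$, let $|y|=\sum_\tau n_\tau y_\tau$, and let $P_j=\{y\in[0,1]^T:|y|\le M_j\}$. With $L=\ln(1/\epsilon)$, define
$$\mathrm{OPT}=\min\Big\{\sum_j|y_j|\ :\ y_j\in P_j\ \ \forall j,\quad \sum_jq_{\tau,j}y_{\tau,j}\ge2L\ \ \forall\tau\Big\}.\tag{1}$$
Averaging over the tasks of each type shows that this is the value of the relaxed program of Ho et al. It is at most the optimum of their integer program, in which each task is either given to a worker or not. We prove upper bounds against $\mathrm{OPT}$ and lower bounds against the integer optimum.

**Standing assumption:** Program (1) is feasible, and the learner knows $\bar q\in(0,1]$ such that some optimal solution $y^*$ satisfies
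$$\sum_jy^*_{\tau,j}\le N:=2L/\bar q\quad\text{for all }\tau.$$
The covering constraints are tight at an optimum, so this says that the average quality used on each task is at least $\bar q$. Ho et al. make the same assumption and write $\bar q^*_{min}$ for $\bar q$. It implies
$$m\ge2L,\qquad 2Ln\le\mathrm{OPT}\le Nn.\tag{2}$$
We use no extra workers. If they are offered, we ignore them and condition on the set of primary workers.

## 4. Working with a Fixed Plan

We first describe how to estimate skills, and how to turn a fractional assignment into labels. All proofs are in the appendix.

### 4.1. Estimating Skill Levels

Fix $r>0$ with $b:=r/\sqrt{\bar q}<1$, and put $\Lambda=(1-b)^2L$. Score correct gold standard answers as $1$ and incorrect ones as $-1$, and let $\hat\theta_{\tau,j}$ be the average score of worker $j$ on type $\tau$. We shrink it by soft thresholding (Donoho & Johnstone, 1994). Suppressing subscripts, define
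$$\tilde\theta=\operatorname{sign}(\hat\theta)(|\hat\theta|-r)_+,\qquad w=\operatorname{artanh}\tilde\theta,\qquad g=1-\sqrt{1-\tilde\theta^2}.$$
We call $w$ the worker's *weight* and $g$ her *gain*. The analysis also uses
$$h_{\tau,j}=\tfrac12y^*_{\tau,j}\tilde\theta_{\tau,j}^2,\qquad \xi_{\tau,j}=\frac{(|\hat\theta_{\tau,j}-\theta_{\tau,j}|-r)_+}{r},\qquad X_\tau=\prod_j(1+3\xi_{\tau,j}).$$
The factor $X_\tau$ measures the damage done by badly estimated workers.

**Lemma 1.** *For every type $\tau$ and worker $j$, the following hold.*

*(a) For all $y\in[0,1]$, $\ g_{\tau,j}y\ge1-e^{-g_{\tau,j}y}\ge y\tilde\theta_{\tau,j}^2/2$.*

*(b) $\sum_{k}\mathbb E h_{\tau,k}\ge\Lambda$.*

*(c) If $m\ge3$ and $r=\sqrt{2\ln m/s}$, then $\mathbb E\xi_{\tau,j}\le1/m$ and $\mathbb EX_\tau\le e^3$.*

### 4.2. Aggregating Labels Sequentially

A *plan* chooses $y_j\in P_j$ for each worker without looking at answers to real tasks. Let $G_\tau(t)$ be the sum of $g_{\tau,j}y_{\tau,j}$ over the first $t$ arrivals.

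> **Algorithm 1: Executing a plan with threshold $H>0$**
>
> 1. Start with every task *active* and every score $S_i=0$.
> 2. For each arriving worker $j$, use fresh randomness to draw a set $A_j$ of at most $M_j$ tasks that contains each task of type $\tau$ with probability $y_{\tau,j}$.
> 3. Ask her each active task $i\in A_j$, and add $w_{\tau,j}\ell_{i,j}$ to $S_i$, where $\tau$ is the type of $i$. Deactivate $i$ if $|S_i|\ge H/2$.
> 4. After the last worker, output $\operatorname{sign}(S_i)$ for each task.

Step 2 can be done by systematic sampling. Lay intervals with the given lengths end to end, and select those that meet $U+\mathbb Z$ for a uniform $U\in[0,1]$.

**Lemma 2.** *Condition on the arrival order, the gold standard answers, and the plan. For each task $i$ of type $\tau$, each $t$, and each $\alpha\in[0,1]$,*
$$\Pr(i\text{ is mislabeled})\le X_\tau\big(e^{-H}+e^{-G_\tau(m)}\big),$$
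$$\Pr(i\text{ is active after }t\text{ arrivals})\le X_\tau\, e^{\alpha H-4\alpha(1-\alpha)G_\tau(t)}.$$
*Both bounds remain valid if some estimates $\tilde\theta$ are reset to zero.*

To reach error about $e^{-H}$, the plan should thus offer a task total gain $H$. The task will typically stop after using about $H/4$.

## 5. Building the Plan Online

We give two online planning rules. The first has tightly concentrated cost. The second controls $\mathbb Ee^{-G_\tau(m)}$, which can be dominated by rare arrival orders.

### 5.1. Re-solving the Linear Program

For $\delta\in(0,1/2)$, let
$$d=\ln(16T/\delta),\qquad\eta=\sqrt{d/\Lambda},\qquad\eta_t=10\eta\,(m/t)^{2/3}.$$
At the $t$th arrival, the *re-solving rule* considers the following program on the first $t$ workers:
$$\min\sum_j|y_j|\quad\text{s.t.}\quad y_j\in P_j\ \ \forall j,\qquad\sum_jg_{\tau,j}y_{\tau,j}\ge(1-\eta_t)\Lambda t/m\ \ \forall\tau.\tag{3}$$
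It takes the optimal solution of least Euclidean norm and gives the current worker her part of it. If (3) is infeasible, it gives her nothing.

**Lemma 3.** *Suppose $\eta\le1/40$. With probability at least $1-13Te^{-d}$, the re-solving rule has both of the following properties.*

*(a) $G_\tau(t)\ge\Lambda(t/m-36\eta)$ for all $\tau$ and $t$.*

*(b) For every $k$, the sum of $|y_j|$ over any $k$ consecutive arrivals is at most $(k/m+36\eta)\mathrm{OPT}$.*

### 5.2. Water-Filling

The *water-filling rule* has weights $\mu_\tau>0$, a price parameter $\lambda\ge0$, and a rate $\rho$. It sorts $m$ independent uniform numbers in $[0,1]$ and gives them to the arrivals, in order, as time stamps. Because the order is random, the stamps $u_j$ of the individual workers are independent and uniform.

Let $Z_\tau=e^{-G_\tau}$ be the current state. The rule gives worker $j$ the vector $y\in P_j$ that minimizes
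$$\sum_\tau\mu_\tau Z_\tau e^{-g_{\tau,j}y_\tau}+\lambda e^{-\rho u_j}|y|,\tag{4}$$
with $y_\tau=0$ whenever $g_{\tau,j}=0$. Strict convexity in the other coordinates makes this choice unique. *Plain water-filling* is the case $\lambda=0$, $\mu\equiv1$, which uses neither the stamps nor $\rho$.

Write $Z(u)$ for the state at time $u$, and let
$$\Phi(u)=\mathbb E\sum_\tau\mu_\tau Z_\tau(u),\qquad K(u)=\mathbb E\sum_{j:u_j\le u}|y_j|.$$

**Theorem 1.** *Suppose that the vectors $(\tilde\theta_{\tau,j})_\tau$ are independent across workers and independent of the stamps, and that $\sum_j\mathbb Eh_{\tau,j}\ge\rho$ for every $\tau$. Then for all $u\in[0,1]$,*
$$e^{\rho u}\Phi(u)+\lambda K(u)\le\sum_\tau\mu_\tau+\lambda u\,\mathrm{OPT}.$$
*For plain water-filling, $\mathbb E\sum_\tau e^{-G_\tau(k)}\le2Te^{-\rho k/m}$ for all $0\le k\le m$.*

The potential decays at the full rate $\rho$, whatever the number of types. The proof shows that deleting a worker can only increase every coordinate of the state. The dependence created by sampling without replacement therefore works in our favor.

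This already gives a guarantee in expectation that holds for every $\epsilon$ and $T$.

**Theorem 2.** *Let $r=\sqrt{2\ln(2m/\epsilon)/s}$, suppose $b=r/\sqrt{\bar q}<1$, and put $B=e(N+1)(\Lambda+1)$. There is an online algorithm whose expected fraction of mislabeled tasks is at most $(3N+6)\,\epsilon^{(1-b)^2}$ and whose expected cost is at most*
$$\Big(\min\Big\{1,\ \frac14+2\sqrt{\frac{\ln B}{\Lambda}}\Big\}+\frac1L\Big)\mathrm{OPT}.$$

### 5.3. Combining the Two Rules

We now combine the rules to bound the error on every task and the cost with high probability.

> **Algorithm 2: Main Algorithm**
>
> Input: $\epsilon,\delta,s,\bar q$, and an error exponent $a$.
>
> 1. Set $r=\sqrt{2\ln m/s}$ and $H=aL+4$. Estimate each arriving worker's skills as in Section 4.1.
> 2. Begin planning with the re-solving rule.
> 3. After arrival $t$, whenever $t<m$ is a multiple of $\lceil m/\Lambda\rceil$, test whether $\min_\tau G_\tau(t)\ge\Lambda(t/m-36\eta)$.
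> 4. At the first failed test, switch permanently to plain water-filling, started afresh from $Z\equiv1$.
> 5. Throughout, execute the plan with Algorithm 1.

**Theorem 3 (Main Theorem).** *Let $\epsilon,\delta\in(0,1/2)$ and $s>2\ln m/\bar q$, and put*
$$b=\sqrt{\frac{2\ln m}{s\bar q}},\qquad\eta=\frac1{1-b}\sqrt{\frac{\ln(16T/\delta)}{\ln(1/\epsilon)}}.$$
*For every $a$ with $0<a\le(1-b)^2(1-40\eta)$, the Main Algorithm has the following guarantees.*

*1) With probability at least $1-\delta$, its cost is at most*
$$\Big(\frac{a}{4(1-b)^2}+120\eta\Big)\mathrm{OPT}\ \le\ \Big(\frac14+120\eta\Big)\mathrm{OPT}.$$

*2) Each task is mislabeled with probability at most $\epsilon^a$. This probability is over all randomness, including the arrival order and the gold standard answers.*

For fixed $T$, $\delta$, and $b$, the term $\eta$ tends to zero with $\epsilon$, uniformly in $n$, $m$, the capacities, and the skills. In particular, the ratio has no factor $1/\hat q_{\min}$, and we do not assume that any sampled program is feasible. With the same number of gold standard tasks as Ho et al., our estimation loss in the exponent is $1-(1-b)^2\le2b\le\sqrt{\bar q}\,l_1$, and there is no term $l_{3,i}$.

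Our lower-order terms have larger numerical constants than theirs, so Theorem 3 is a statement about small $\epsilon$. They also contain $\ln T$. The next section shows that some such dependence is unavoidable when only the offline program is assumed feasible.

## 6. Lower Bounds

The leading constant in Theorem 3 is optimal, even among algorithms that control only the average error and are cheap only with constant probability.

**Theorem 4.** *Fix $a\in(0,1]$, $b\in(0,1)$, $p_0\in(0,1]$, and $0<R<a/(4(1-b)^2)$. There are $\bar q,\epsilon_0>0$ such that the following holds for all $\epsilon<\epsilon_0$, all $n$, and all sufficiently large $m$. If $s\le\lceil2\ln m/(b^2\bar q)\rceil$, no algorithm has both of these properties on every one-type instance satisfying the standing assumption:*

*(i) the expected fraction of mislabeled tasks is at most $\epsilon^a$;*

*(ii) with probability at least $p_0$, the cost is at most $R$ times the integer optimum.*

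*If $R<a/4$, the same holds even when all skills are revealed in advance.*

Theorems 3 and 4 identify $a/(4(1-b)^2)$ as the optimal limiting ratio for every $a<(1-b)^2$. They also locate the threshold for testing. If $s\le2\ln m/\bar q$, then Theorem 4 applies with $b$ arbitrarily close to one, so no constant ratio is possible for any $a>0$. If $s$ is larger by any constant factor above one, Theorem 3 gives a positive exponent at ratio $1/4+o(1)$.

For the dependence on $T$, we adapt the instance with public and private items of Hajiaghayi et al. (2022).

**Proposition 1.** *Let $k=\lceil2L\rceil$ and $T>2k$. For every online algorithm, even one that sees skills on arrival and ignores cost, there is an instance with $\bar q=1$ on which some task is mislabeled with probability at least $\frac14\big(1-(2k/T)^{1/k}\big)^k$.*

This bound is $\epsilon^{o(1)}$ when $\epsilon\to0$ and $\ln T/L\to\infty$. In that regime no positive exponent can be guaranteed for every task, although Theorem 2 still controls the average error.

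## 7. Conclusion

We have found the optimal limiting competitive ratio for every error exponent below $(1-b)^2$. This range approaches all of $(0,1)$ as the amount of testing grows. For fixed $b>0$, Theorem 4 also applies to larger exponents, but we do not have a matching algorithm there. We have also followed Ho et al. in counting gold standard tasks separately. Charging for them would call for a different benchmark, since the offline program is told who the good workers are.

## A. Appendix

Besides the usual Chernoff and Hoeffding bounds and Doob's maximal inequalities, we use three published facts.

**F1** (Hoeffding, 1963, Theorem 4). The expectation of a continuous convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement.

**F2** (Freedman, 1975). Consider a martingale that starts at zero and has increments bounded by one in absolute value. The probability that it ever reaches $x>0$ while its accumulated conditional variance is at most $v$ is at most $\exp(-x^2/(2v+2x))$. We always take $x=3\eta V$ and $v=2V$, with $V\ge\Lambda$ and $\eta\le1/40$. The bound is then at most $e^{-\eta^2V}\le e^{-d}$.

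**F3** (Kaas & Buhrman, 1980). If the mean of a binomial distribution is an integer, it is also a median.

### A.1. Proof of Lemma 1

**Part (a).** The first inequality is standard. By concavity and the identity $(1-g)^2=1-\tilde\theta^2$,
$$1-e^{-gy}\ge y(1-e^{-g})\ge y(g-g^2/2)=y\tilde\theta^2/2.$$

**Part (b).** The function $x\mapsto(|x|-r)_+^2$ is convex and $\mathbb E\hat\theta=\theta$, so $\mathbb E\tilde\theta^2\ge(|\theta|-r)_+^2$. Since $|\theta|\le(|\theta|-r)_++r$, Minkowski's inequality gives
$$\Big(\sum_jy^*_{\tau,j}(|\theta_{\tau,j}|-r)_+^2\Big)^{1/2}\ge\sqrt{2L}-r\sqrt N=(1-b)\sqrt{2L}.$$
Square both sides and divide by two.

**Part (c).** By Hoeffding's inequality,
$$\mathbb E\xi_{\tau,j}\le\frac1r\int_r^\infty2e^{-sx^2/2}\,dx\le\frac{2e^{-sr^2/2}}{sr^2}=\frac1{m\ln m}\le\frac1m.$$
Independence across workers gives $\mathbb EX_\tau\le(1+3/m)^m\le e^3$. □

### A.2. Proof of Lemma 2

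By symmetry, take $\ell_i=1$. Let $S'(t)$ be the score that task $i$ would have after $t$ arrivals if it were never deactivated. Under the conditioning, $S'$ has independent increments.

Put $\kappa=4\alpha(1-\alpha)\in[0,1]$. For one worker's answer $\ell$, using $\tilde\theta=\tanh w$,
$$\mathbb Ee^{-2\alpha w\ell}=\cosh(2\alpha w)-\theta\sinh(2\alpha w)=\frac{\cosh((1-2\alpha)w)}{\cosh w}+(\tilde\theta-\theta)\sinh(2\alpha w).$$
For $|x|\le1$, the power series gives $\cosh(xw)-1\le x^2(\cosh w-1)$. Since $1/\cosh w=1-g$, the first term is at most $1-\kappa g$.

The second term is at most $\xi$. Indeed, if $\tilde\theta>0$, then $\tilde\theta-\theta=\hat\theta-r-\theta\le r\xi$, and
$$0\le\sinh(2\alpha w)\le\sinh(2w)=\frac{2\tilde\theta}{1-\tilde\theta^2}\le\frac1{1-\tilde\theta}\le\frac1r.$$
The case $\tilde\theta<0$ is symmetric. The term vanishes if $\tilde\theta=0$, including when the estimate has been reset.

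The task belongs to this worker's set $A_j$ with probability $y$. Her factor in $\mathbb Ee^{-2\alpha S'(t)}$ is therefore at most
$$1-\kappa gy+\xi\le e^{-\kappa gy}(1+3\xi),$$
because $3e^{-\kappa gy}\ge1$. Hence
$$\mathbb Ee^{-2\alpha S'(t)}\le X_\tau e^{-\kappa G_\tau(t)}.\tag{5}$$
An active task has $S'(t)<H/2$, so Markov's inequality proves the second claim.

An error requires either $S'(m)\le0$, or $S'(t)\le-H/2$ for some $t$. By (5) with $\alpha=1/2$, the first event has probability at most $X_\tau e^{-G_\tau(m)}$. Taking $\alpha=1$ shows that $e^{-2S'(t)}$, divided by the product of $1+3\xi$ over the first $t$ arrivals, is a nonnegative supermartingale. Its maximal inequality bounds the probability of the second event by $X_\tau e^{-H}$. □

We record the choice of $\alpha$ used below. If $x>0$, $v=H/(4\Lambda)+x\le1$, and $\alpha=x/2$, then
$$\alpha H-4\alpha(1-\alpha)\Lambda v\le\alpha H-4\alpha\Lambda v+4\alpha^2\Lambda=-x^2\Lambda.\tag{6}$$

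### A.3. Proof of Lemma 3

**Step 1: the estimates.** For fixed $\tau$, the variables $h_{\tau,j}\in[0,1]$ are independent. By Lemma 1(b) and the Chernoff bound, except with probability $Te^{-d}$,
$$\sum_jh_{\tau,j}\ge(1-2\eta)\Lambda\quad\text{for all }\tau.$$
Fix gold standard answers for which this holds.

**Step 2: the prefixes.** Consider $m$ numbers in $[0,1]$ with sum $V\ge\Lambda/2$, in random order. Let $\bar v_t$ be the average of the first $t$. The sequence $\bar v_m,\bar v_{m-1},\dots,\bar v_1$ is a martingale. Apply Doob's inequality to its exponentials, and bound the moment generating function at $t_0$ by F1. The Chernoff calculation then gives, for $0<x\le1$,
$$\Pr\big(\exists t\ge t_0:\ |\bar v_t-V/m|>xV/m\big)\le2e^{-x^2t_0V/(3m)}.$$

For each $k\ge0$ with $x=8\eta2^{2k/3}\le1$, apply this to the range $m2^{-k-1}<t\le m2^{-k}$. In this range $x\le0.8\eta_t$, and the exponent has magnitude at least $\frac{16}3d\,2^{k/3}\ge(k+1)d$. Summing over $k$, except with probability $4e^{-d}$,
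$$|\bar v_t-V/m|\le0.8\eta_tV/m\quad\text{whenever }\eta_t<1.$$

Use this for the $T$ sequences $(h_{\tau,j})_j$ and for $(|y^*_j|/n)_j$, whose sum is at least $\Lambda$ by (2). The total failure probability is at most $8Te^{-d}$. By Lemma 1(a), $g_{\tau,j}y^*_{\tau,j}\ge h_{\tau,j}$. Also $(1-0.8\eta_t)(1-2\eta)\ge1-\eta_t$. So when $\eta_t<1$, the restriction of $y^*$ to the first $t$ workers is feasible in (3). When $\eta_t\ge1$, zero is feasible. In both cases, (3) has value at most $(1+\eta_t)\mathrm{OPT}\,t/m$.

**Step 3: the plan.** Reveal the order backward. Given the workers in positions $t+1,\dots,m$, the set of the first $t$ workers is determined. So is the least-norm solution of (3), because it is unique and does not depend on their order. The worker in position $t$ is uniform in this set.

On the event of Step 2, her planned gain $g_{\tau,j}y_{\tau,j}$ therefore has conditional mean $(1-\eta_t)_+\Lambda/m$, since positive covering constraints are tight at an optimum. Her scaled cost $|y_j|/n$ has conditional mean at most $(1+\eta_t)\mathrm{OPT}/(nm)$. Both variables lie in $[0,1]$, so their conditional variances are at most their conditional means. Moreover, $\sum_t\eta_t\le30\eta m$.

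Center these variables at their conditional means and sum them backward. Apply F2 in both directions, with $V=\Lambda$ for each gain and $V=\mathrm{OPT}/n$ for the cost. The variance condition holds on the event of Step 2. Except with further probability $2(T+1)e^{-d}\le4Te^{-d}$, all the centered partial sums are at most $3\eta V$ in absolute value.

A sum over consecutive positions is a difference of two partial sums, so it lies within $6\eta V$ of the sum of its conditional means. Together with $\sum_t\eta_t\le30\eta m$, this proves (a) and (b). The three failure probabilities total at most $13Te^{-d}$. □

### A.4. Proof of Theorem 1

**Step 1: monotonicity.** Fix a worker with gains $g_\tau$, capacity $M$, and price $\pi=\lambda e^{-\rho u_j}$. For $z\ge0$ and $g_\tau>0$, let $y_\tau(z)$ be the projection onto $[0,1]$ of
$$\frac1{g_\tau}\ln\frac{\mu_\tau g_\tau Z_\tau}{(\pi+z)n_\tau},$$
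interpreted as $1$ when $\pi+z=0$. Put $y_\tau(z)=0$ if $g_\tau=0$. This vector minimizes (4) plus $z|y|$ over $[0,1]^T$. It is continuous and nonincreasing in $z$, and it vanishes for large $z$.

Let $z^*$ be the least $z\ge0$ with $|y(z)|\le M$. Either $z^*=0$ or $|y(z^*)|=M$, so $y(z^*)$ minimizes (4) subject to the capacity. Each $y_\tau(z)$ is nondecreasing in $Z_\tau$, so $z^*$ is nondecreasing in $Z$.

For $g_\tau>0$, the new value of $Z_\tau$ is the median of
$$Z_\tau e^{-g_\tau},\qquad\frac{(\pi+z^*)n_\tau}{\mu_\tau g_\tau},\qquad Z_\tau.$$
For $g_\tau=0$ it is unchanged. The update thus preserves the coordinatewise order on states, and it never increases a coordinate.

Let $Z^{-j}(u)$ be the state in the run with worker $j$ deleted and all other stamps and estimates unchanged. Induction over the arrivals gives
$$Z^{-j}_\tau(u)\ge Z_\tau(u)\quad\text{for all }\tau,u.\tag{7}$$

**Step 2: a differential inequality.** Let $\Delta_j$ be the decrease in $\sum_\tau\mu_\tau Z_\tau$ when worker $j$ is processed. Her stamp is uniform, so
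$$\Phi(0)-\Phi(u)=\sum_j\int_0^u\mathbb E[\Delta_j\mid u_j=v]\,dv,\qquad K(u)=\sum_j\int_0^u\mathbb E\big[|y_j|\mid u_j=v\big]\,dv.$$
In particular, $\Phi$ and $K$ are absolutely continuous.

Given $u_j=v$, worker $j$ almost surely meets the state $Z^{-j}(v)$, which is independent of her stamp and her estimates. Compare her choice in (4) with $y^*_j\in P_j$. With $\pi=\lambda e^{-\rho v}$, Lemma 1(a) gives
$$\Delta_j-\pi|y_j|\ge\sum_\tau\mu_\tau Z^{-j}_\tau(v)\,h_{\tau,j}-\pi|y^*_j|.$$
Take expectations, factor each product by independence, apply (7), and sum over $j$. For almost every $v$,
$$-\Phi'(v)-\lambda e^{-\rho v}K'(v)\ge\rho\,\Phi(v)-\lambda e^{-\rho v}\mathrm{OPT}.$$
Equivalently, $(e^{\rho v}\Phi(v))'+\lambda K'(v)\le\lambda\,\mathrm{OPT}$. Integrating proves the first claim.

**Step 3: a fixed number of arrivals.** For plain water-filling, let $\phi_k=\mathbb E\sum_\tau e^{-G_\tau(k)}$, which is nonincreasing in $k$. The number $J$ of stamps in $[0,k/m]$ is binomial with mean $k$, and it is independent of the order and the estimates. By F3,
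$$\phi_k/2\le\mathbb E\phi_J=\Phi(k/m)\le Te^{-\rho k/m}.\qquad\square$$

### A.5. Proof of Theorem 2

**The algorithm.** Reset to zero every estimate with $\tilde\theta^2/2<1/N$. This lowers $\sum_jh_{\tau,j}$ by at most one, and every remaining positive gain is at least $1/N$. Run water-filling with $\mu_\tau=n_\tau$, $\lambda=1$, and $\rho=\Lambda-1$. Theorem 1, Lemma 1(b), and (2) give
$$K(u)\le n+u\,\mathrm{OPT},\qquad\Phi(u)/n\le e(N+1)e^{-\Lambda u}.\tag{8}$$

Execute this plan with $H=\Lambda$, but request no further answers of type $\tau$ once $G_\tau\ge\Lambda$. The water-filling state continues to evolve unchanged. For each type, the executed plan has gain at least $\min\{G_\tau,\Lambda\}$ and satisfies $\sum_jy_{\tau,j}\le N(\Lambda+1)$.

**Error.** By Hoeffding's inequality, $\Pr(X_\tau>1)\le2me^{-sr^2/2}=\epsilon\le e^{-\Lambda}$ for each $\tau$. By Lemma 2 and (8), the expected fraction of errors is at most
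$$\epsilon+2e^{-\Lambda}+\Phi(1)/n\le(3N+6)e^{-\Lambda}.$$

**Cost.** The expected cost is at most $K(1)\le\mathrm{OPT}+n$, and $2n\le\mathrm{OPT}/L$. It remains to treat the case $u:=1/4+2x<1$, where $x=\sqrt{\ln B/\Lambda}$. Then $x<1$, so $\epsilon\le1/B$ and
$$\Phi(u)/n\le Be^{-\Lambda u}\le e^{-\Lambda(1/4+x)}.$$

A task can receive answers after time $u$ only if it is then active and its type has gain below $\Lambda$. For such a type, the executed plan agrees with the water-filling plan up to time $u$. Apply Lemma 2 with $\alpha=x/2$, then Jensen's inequality, then (6). The expected fraction of such tasks is at most
$$\epsilon+e^{\alpha\Lambda}\big(\Phi(u)/n\big)^{4\alpha(1-\alpha)}\le\epsilon+e^{-x^2\Lambda}\le2/B.$$
Given the plan and the past, each of them receives at most $N(\Lambda+1)\le B/2$ further answers in expectation. The expected cost is therefore at most $K(u)+n\le u\,\mathrm{OPT}+2n$. □

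### A.6. Proof of Theorem 3

The hypothesis on $a$ implies $\eta<1/40$. Hence $\Lambda>1600d$, $m\ge2\Lambda\ge3$, and $1/m\le1/\Lambda\le\eta$.

**Bounding the cost.** By Lemma 3, Lemma 1(c), and Markov's inequality, with probability at least $1-14Te^{-d}$ the conclusions of Lemma 3 hold and $X_\tau\le e^{3+d}$ for all $\tau$. Fix an order and gold standard answers with these properties. No test fails, so the algorithm uses the re-solving rule throughout.

For $k\ge0$, put
$$t_k=\min\Big\{m,\ \Big\lceil m\Big(\frac H{4\Lambda}+(39+k)\eta\Big)\Big\rceil\Big\}.$$
By Lemma 3(b), the sum of $|y_j|$ over the first $t_0$ arrivals is at most $(H/(4\Lambda)+76\eta)\mathrm{OPT}$, and also at most $2\,\mathrm{OPT}$. The sizes of the sets $A_j$, divided by $n$, are independent variables in $[0,1]$ with means $|y_j|/n$. By F2 with $V=\mathrm{OPT}/n$, except with probability $e^{-d}$ these arrivals cost at most $(H/(4\Lambda)+79\eta)\mathrm{OPT}$.

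Now suppose $t_k<m$. Lemma 3(a) gives $G_\tau(t_k)\ge\Lambda v$, where $v=H/(4\Lambda)+(3+k)\eta\le1$. By Lemma 2 and (6), each task is active after $t_k$ arrivals with probability at most
$$e^{3+d-(3+k)^2d}\le e^{-(k+2)d}.$$
The sum of $|y_j|$ over positions $t_k+1,\dots,t_{k+1}$ is at most $38\eta\,\mathrm{OPT}$, and the sets $A_j$ at these positions are independent of the past. So the expected cost after position $t_0$ is at most
$$38\eta\,\mathrm{OPT}\sum_{k\ge0}e^{-(k+2)d}\le38\eta\,e^{-d}\,\mathrm{OPT}.$$
By Markov's inequality, this cost exceeds $38\eta\,\mathrm{OPT}$ with probability at most $e^{-d}$.

The failure probabilities total at most $16Te^{-d}=\delta$. Outside these events, the ratio is at most
$$\frac H{4\Lambda}+117\eta=\frac a{4(1-b)^2}+\frac1\Lambda+117\eta\le\frac a{4(1-b)^2}+120\eta.$$

**Bounding the error.** Fix a type $\tau$. Let $\sigma$ be the position of the first failed test, or $m$ if no test fails. It takes at most $\Lambda+1$ values. The tested inequality holds at the last multiple of $\lceil m/\Lambda\rceil$ strictly before $\sigma$, which may be zero. Since $\Lambda\lceil m/\Lambda\rceil/m\le3/2$,
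$$G_\tau(\sigma)\ge\Lambda\sigma/m-36\eta\Lambda-3/2.$$

For each possible value $t$ of $\sigma$, let $W_t$ be the final value of $\sum_{\tau'}Z_{\tau'}$ when plain water-filling is run afresh on positions $t+1,\dots,m$. This variable is defined whether or not $\sigma=t$. On every outcome,
$$e^{-G_\tau(m)}\le\sum_te^{36\eta\Lambda+3/2-\Lambda t/m}\,W_t.\tag{9}$$

To handle the correlation between $W_t$ and $X_\tau$, let $\mathbb E'$ denote expectation under the measure with density $X_\tau/\mathbb EX_\tau$. This density is a product of normalized factors, each depending on one worker's gold standard answers. The workers' estimates therefore remain independent, and the order remains uniform and independent of them. Each factor is at least $1/(1+3/m)$ by Lemma 1(c). Thus for every type $\tau'$,
$$\sum_j\mathbb E'h_{\tau',j}\ge\frac{\Lambda}{1+3/m}\ge\Lambda-\frac32.$$

The last $m-t$ arrivals have the same joint law as the first $m-t$. Theorem 1 with $\rho=\Lambda-3/2$ gives
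$$\mathbb E[X_\tau W_t]=\mathbb EX_\tau\cdot\mathbb E'W_t\le2Te^{9/2}e^{-\Lambda(1-t/m)}.$$
Combining this with (9),
$$\mathbb E\big[X_\tau e^{-G_\tau(m)}\big]\le2T(\Lambda+1)e^6e^{-(1-36\eta)\Lambda}\le\tfrac12e^{-(1-40\eta)\Lambda}\le\tfrac12\epsilon^a.$$
The middle inequality uses $\ln(4T(\Lambda+1))+6\le4\eta\Lambda$, which follows from $\eta\Lambda\ge\max\{40d,\sqrt\Lambda\}$.

Finally, $\mathbb E[X_\tau]e^{-H}\le\epsilon^a/e$. By Lemma 2, each task of type $\tau$ is mislabeled with probability at most $(1/2+1/e)\epsilon^a<\epsilon^a$. □

### A.7. Proof of Theorem 4

Choose $R'>R$ and $b'\in(0,b)$ with $4R'(1-b')^2<a$. Put $\theta=\sqrt{\bar q}$ and $\theta'=(1-b')\theta$. Let $D(x\|x')$ be the Kullback–Leibler divergence between $\pm1$ variables with means $x$ and $x'$. As $\bar q\to0$,
$$D(\theta\|\theta')/\bar q\to b'^2/2,\qquad D(\theta'\|-\theta')/\bar q\to2(1-b')^2.$$
Fix $\bar q\in(0,1)$ small enough that
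$$D(\theta\|\theta')<b^2\bar q/2,\qquad a':=2R'D(\theta'\|-\theta')/\bar q<a.\tag{10}$$
An algorithm can ignore gold standard answers, so we may take $s=\lceil2\ln m/(b^2\bar q)\rceil$.

Let $k=\lceil2L/\bar q\rceil$. All capacities are one, and the true labels are independent and uniform. In the *planted* instance, $nk$ workers have bias $\theta$ and the rest have bias $\theta'$. It satisfies the standing assumption, and its integer optimum is $nk$. In the *null* instance, every worker has bias $\theta'$. Suppose that an algorithm satisfies (i) and (ii) on the planted instance.

**Step 1: the two instances are indistinguishable.** We use the truncated second moment method familiar from sparse detection (Ingster, 1997). For each arrival, draw in advance $s+1$ bits that determine whether her answers are correct. The run is a function of these bits, the true labels, and the algorithm's coins.

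Let $Q$ be the likelihood ratio of one worker's bits under bias $\theta$ against bias $\theta'$. By (10), there is $\zeta>0$ such that $(s+1)D(\theta\|\theta')\le(1-2\zeta)\ln m$ for large $m$. Under bias $\theta$, the variance of $\ln Q$ is $O(\ln m)$. Chebyshev's inequality gives
$$\beta_m:=\Pr\nolimits_\theta(Q>m^{1-\zeta})\to0.$$

Planting one worker at a uniform position among $m'\ge m-nk$ null workers gives the likelihood ratio $\frac1{m'}\sum_jQ_j$. Split each $Q_j$ according to whether it exceeds $m^{1-\zeta}$. Under the null, the upper part has mean $\beta_m$. The lower part has mean $1-\beta_m$ and second moment at most $m^{1-\zeta}$. Hence
$$\mathbb E_{\rm null}\Big|\frac1{m'}\sum_jQ_j-1\Big|\le2\beta_m+\sqrt{m^{1-\zeta}/m'}\to0.$$

Plant the $nk$ workers one at a time, conditioning at each step on the positions already chosen. By convexity and the triangle inequality, the total variation distance between the planted and null laws tends to zero as $m\to\infty$, with $n$ and $\epsilon$ fixed.

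Let $I$ be a uniformly random task. For large $m$, on the null instance the algorithm mislabels $I$ with probability at most $2\epsilon^a$. Its cost is at most $Rnk$ with probability at least $p_0/2$. On that event, at most a fraction $R/R'$ of the tasks receive more than $R'k$ answers. So $I$ receives at most $R'k$ answers with probability at least $p_1:=p_0(1-R/R')/2$.

**Step 2: so few answers do not suffice.** In the null instance, the answers on $I$ can be read from an i.i.d. sequence with mean $\ell_I\theta'$. All other randomness is independent of this sequence and of $\ell_I$. Write $\Pr_\pm$ for the law given $\ell_I=\pm1$. Exchanging signs if necessary, assume that under $\Pr_+$ task $I$ receives at most $R'k$ answers with probability at least $p_1$.

Let $F$ be the event that this happens and the output for $I$ is $+1$. Then
$$\Pr\nolimits_+(F)\ge p_1-4\epsilon^a,\qquad\Pr\nolimits_-(F)\le4\epsilon^a.$$
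The event $F$ is determined by the first $\lfloor R'k\rfloor$ terms of the sequence and the other randomness. Under $\Pr_+$, the log-likelihood ratio of these terms has mean $a'L+O(1)$ and variance $O(L)$. Fix $a''\in(a',a)$. Chebyshev's inequality and a change of measure give
$$4\epsilon^a\ge\Pr\nolimits_-(F)\ge\epsilon^{a''}\big(p_1-4\epsilon^a-O(1/L)\big).$$
This is false for all $\epsilon$ below some $\epsilon_0$ that does not depend on $n$ or $m$.

For the last claim of the theorem, choose $R'\in(R,a/4)$ and give every worker bias $\theta'=\theta$. The planted and null instances then coincide, and revealing the skills conveys nothing. Only the second condition in (10) is needed. The counting argument and Step 2 apply unchanged. □

### A.8. Proof of Proposition 1

Take one task of each type, independent uniform labels, and a uniformly random secret task $i^*$. All capacities are one. There are $k$ *generalists*, who are always correct on every task. Each task $i\ne i^*$ also has $k$ *specialists*, who are always correct on $i$ and answer uniformly at random elsewhere. Giving the generalists to $i^*$ shows that the standing assumption holds with $\bar q=1$.

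Generate the order from independent uniform stamps, and put $x=(2k/T)^{1/k}$. Let $E$ be the event that all generalists arrive before time $1-x$, so that $\Pr(E)=(1-x)^k$. Let $U$ be the set of tasks for which no specialist arrives before that time. Then $|U|-1$ is binomial with parameters $T-1$ and $x^k$, independently of $E$. It follows that
$$\mathbb E\big[1/|U|\big]=\frac{1-(1-x^k)^T}{Tx^k}\le\frac1{2k}.$$

Given $E$ and everything observed up to time $1-x$, the secret task is uniform in $U$, because each candidate gives the observations the same likelihood. The generalists have been assigned to at most $k$ tasks. Given $E$, they therefore all miss $i^*$ with probability at least $1/2$.

In that case, every answer received on $i^*$ is pure noise, and its label is wrong with probability $1/2$. The secret task is thus mislabeled with probability at least $(1-x)^k/4$. Some fixed choice of $i^*$ and of the labels attains this bound. □
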